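\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=28mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathcal{M}}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\re}{Re}

\title[Lower bounds for the maximum multiplicity problem]
{Lower bounds for the maximum multiplicity problem in hyperbolic programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Naldi and Plaumann gave a singly exponential algorithm that finds a point of
maximal multiplicity $m$ in the standard section of the hyperbolicity cone of
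a form of degree $d$ in $n$ variables. We show that for $2\le m<d$ the
difficulty of this problem is governed by the rank $r=d-m$. A finite solution
set has at most $(r+1)^{n-1}$ points, and for $n\ge6$ there are rational
instances in which the number of solutions and the algebraic degree of each
of them are at least $(r+1)^{(n-3)/2}$. The main case is $r=1$, where we
construct hyperbolic cubics in $2k+1$ variables with $2^k+1$ vertices. Under
the exponential time hypothesis, deciding whether multiplicity $m$ is reached
takes time $(r+1)^{\Theta(n)}$ for fixed $d$ and $m$, up to polynomial factors.
\end{abstract}

\maketitle

\section*{Introduction}

Exact algorithms for linear matrix inequalities can find a feasible matrix of
least rank and certify that rank \cite{HNS}. Naldi and Plaumann \cite{NP}
carried this over to hyperbolic programming, where the corank of a matrix is
replaced by the multiplicity of a point. We ask how far their algorithm can
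be improved.

A real form $f$ of degree $d$ in $n$ variables is \emph{hyperbolic} with
respect to $e$ if $f(e)\ne0$ and, for each $a\in\RR^n$, all roots of
$f(te-a)$ are real. These roots are the eigenvalues of $a$. The points with
nonnegative eigenvalues form the \emph{hyperbolicity cone}. The number of zero
eigenvalues is the \emph{multiplicity} of $a$, and the number of nonzero ones
is its \emph{rank}. It is shown in \cite{NP} that the points of maximal
multiplicity in the section $e^Tx=1$ of the cone fill entire connected
components of a real algebraic set. Sampling this set, at cost $d^{O(n)}$,
gives a rational parametrization of a finite set that contains a solution.

The test case in \cite{NP} is the elliptope. Here $n=\binom d2+1$, and the
solutions are its $2^{d-1}$ vertices, which have rank one \cite{LP}. This
number is only about $2^{\sqrt{2n}}$. The same square root occurs in the
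hardness results for cubics. Saunderson \cite{Sau}, building on Nesterov
\cite{Nes}, encodes the maximum cliques of a graph in a hyperbolic cubic with
a variable for each vertex and each edge. But a graph with at most $n$
vertices and edges has only $2^{O(\sqrt n)}$ cliques. In degree at least four
there is no such loss, since every nonnegative form can be turned into a
hyperbolic polynomial with one more variable \cite[Prop.~3.2]{CW}; see also
\cite{BDJ} for the hardness of testing hyperbolicity of quartics. However,
that construction gives no points of rank one.

Our results are the following, for $2\le m<d$ and $r=d-m$. Whether
multiplicity $m$ is reached can be decided in time $(r+1)^{O(n)}$, up to a
polynomial factor. If $m$ is the maximal multiplicity and is attained finitely
often, it is attained at most $(r+1)^{n-1}$ times
(Proposition~\ref{prop:upper}). So the base $d$ can be lowered to $r+1$.
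Beyond that, only the constant in the exponent can be improved: for $n\ge6$
there are rational instances with finitely many solutions, in which their
number and the algebraic degree of each of them are at least
$(r+1)^{(n-3)/2}$ (Theorem~\ref{thm:count}). This bounds from below the degree
of every rational parametrization that contains a solution.

The essential case is $r=1$. We construct hyperbolic cubics in $2k+1$
variables with $2^k+1$ conjugate vertices of rank one
(Theorem~\ref{thm:cubic}). We know of no earlier example with exponentially
many. In contrast, a determinantal polynomial of any degree has at most
$(n+1)^{\sqrt{2n}}$ vertices of rank one (Proposition~\ref{prop:det}). We give
no bound on the coefficients of these cubics. A second construction has
coefficients of $O(n\log n)$ bits and solutions of degree at least
$2^{n/8-2}$ (Corollary~\ref{cor:bits}). It can also simulate computations.
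Assuming the exponential time hypothesis, we deduce that for all fixed
$2\le m<d$, merely deciding whether multiplicity $m$ is reached needs time
$(r+1)^{\Omega(n)}$, even though the input is promised to be hyperbolic
(Theorem~\ref{thm:eth}).

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:upper} contains
the upper bounds. The instances with many solutions are constructed in
Section~\ref{sec:many}. Section~\ref{sec:complexity} treats bit size and
running time.

\section{Preliminaries}
\label{sec:prelim}

Let $f\in\RR[x_1,\dots,x_n]_d$ be hyperbolic with respect to $e$. As in
\cite{NP}, we write $\Lambda_+=\Lambda_+(f)$ for the hyperbolicity cone,
$\Lambda_+'=\Lambda_+\cap\{e^Tx=1\}$ for its \emph{standard section}, and
$\Gamma_m$ for the set of real points of multiplicity at least $m$. The
problem under study is
\begin{equation}
\label{eq:problem}
\boxed{\begin{aligned}
\max\;&\;\mult(x)\\ \text{s.t.}\;&\;x\in\Lambda_+'(f)
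\end{aligned}}
\end{equation}
We denote its optimal value by $\mu(f)$ and its set of solutions by $\MM(f)$.
A point $a\in\Lambda_+'$ is a \emph{vertex} if the linear forms that vanish at
$a$ and are nonnegative on $\Lambda_+$ span a space of dimension $n-1$. The
\emph{degree} of $a$ is $[\QQ(a_1,\dots,a_n):\QQ]$. If the coordinates of $a$
are rational functions over $\QQ$ of a root of a nonzero polynomial in
$\QQ[t]$, the degree of that polynomial is at least the degree of $a$.

The cone $\Lambda_+$ is convex, and its interior is the connected component of
$e$ in $\{f\ne0\}$. The form $f$ is hyperbolic with respect to every interior
point, with the same cone \cite{Gar} and the same multiplicities
\cite[Prop.~22]{Ren06}. When hyperbolic polynomials are multiplied, their cones
are intersected and their multiplicities are added. The next lemma is
classical; compare \cite{Nui,Ren06}.

\begin{lemma}
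\label{lem:roots}
Let $p\in\RR[t]$ be nonconstant with only real roots, and let
$\beta\in\RR\setminus\{0\}$.
\begin{enumerate}
\item We have $pp''<0$ at every root of $p'$ that is not a root of $p$.
\item Both $p'$ and $p+\beta p'$ have only real roots. A root of multiplicity
$k\ge2$ of either of them is a root of multiplicity $k+1$ of $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\tau_i$ be the roots of $p$. The function $p'/p=\sum_i1/(t-\tau_i)$ is
nonreal off the real line, and has negative derivative at each real point that
is not a pole. This gives (1), and shows that the zeros of $p'/p$ and of
$1+\beta p'/p$ are real and simple. At a root of $p$ of multiplicity $k+1$,
both $p'$ and $p+\beta p'$ vanish to order exactly $k$.
\end{proof}

Let $T_N$ be the Chebyshev polynomial with $T_N(\cos\theta)=\cos N\theta$, and
put
\[
\omega=\frac{2+i}{2-i}=\frac{3+4i}{5}.
\]

\begin{lemma}
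\label{lem:irr}
For $N\ge1$, the solutions of $\zeta^N=\omega$ are conjugate over $\QQ(i)$.
The polynomial $T_N-3/5$ has $N$ distinct real roots and is irreducible over
$\QQ$.
\end{lemma}

\begin{proof}
The first claim is Eisenstein's criterion at the prime $2+i$. The $N$ real
numbers $(\zeta+\zeta^{-1})/2$ are therefore conjugate. They are roots of
$T_N-3/5$, and they are distinct because $\omega\ne\omega^{-1}$.
\end{proof}

\section{Upper bounds}
\label{sec:upper}

In \cite{NP}, the set $\Gamma_m$ is cut out by $m$ equations of degrees up to
$d$. Over the reals, the two equations of lowest degree suffice.

\begin{proposition}
\label{prop:upper}
Let $2\le m<d$ and $r=d-m$, and let $f\in\RR[x_1,\dots,x_n]_d$ be hyperbolic
with respect to $e$.
\begin{enumerate}
\item For fixed $d$ and rational input $(f,e)$ of bit size $L$, one can decide
whether $\mu(f)\ge m$ in time $(r+1)^{O(n)}L^{O(1)}$. The constant in $O(n)$
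is absolute.
\item If $\mu(f)=m$ and $\MM(f)$ is finite, then $|\MM(f)|\le(r+1)^{n-1}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Write $f(te+x)=f(e)\sum_i\sigma_i(x)t^{d-i}$, so that $\sigma_i$ is the $i$-th
elementary symmetric function of the eigenvalues. Let $g=D_e^{m-2}f$ be the
$(m-2)$-th derivative in direction $e$. By Lemma~\ref{lem:roots}, it is
hyperbolic of degree $r+2$, and for real $a$,
\[
a\in\Gamma_m\iff g(a)=D_eg(a)=0\iff\sigma_{r+1}(a)=\sigma_{r+2}(a)=0.
\]

(1) It follows that $\mu(f)\ge m$ if and only if the system
\[
e^Tx=1,\qquad\sigma_1,\dots,\sigma_r\ge0,\qquad\sigma_{r+1}=\sigma_{r+2}=0
\]
has a real solution. A system of $s$ polynomial conditions of degree at most
$D$ in $n$ variables can be decided in time $(sD)^{O(n)}$ times a polynomial in
the bit size \cite{Ren92}.

(2) Let $a\in\MM(f)$. A point of $\Gamma_m$ close to $a$ has $r$ positive
eigenvalues, so it lies in $\Lambda_+$. Since $\MM(f)$ is finite, it is a
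multiple of $a$. Choose a linear form $\ell$ with $\ell(e)=0$ that has no zero
in $\MM(f)$. The points $a/\ell(a)$ are then distinct isolated points of
$\Gamma_m\cap\{\ell=1\}$. On this hyperplane take affine coordinates
$(t,y)\in\RR\times\RR^{n-2}$ with $\partial_t=D_e$.

At one of these points $(t_0,y_0)$ we have $g=\partial_tg=0$ and
$\partial_t^2g\ne0$, say $\partial_t^2g>0$. Choose a small compact
neighborhood $I\times B$ that contains no other point of $\Gamma_m$, on which
$\partial_t^2g>0$, and such that $\partial_tg$ has opposite signs at the two
ends of $I$. By Lemma~\ref{lem:roots}(1), the smooth function
$y\mapsto\min_{t\in I}g(t,y)$ is nonpositive on $B$, and it vanishes only at
$y_0$. If a small linear function $\lambda$ is added to $g$, this minimum is
still smooth and still has its maximum in the interior of $B$. Hence
$g+\lambda$ has a critical point in $I\times B$.

We may take these neighborhoods to be disjoint. By Sard's theorem, we may
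choose $\lambda$ so that all real critical points of $g+\lambda$ are
nondegenerate. They are then isolated complex solutions of $n-1$ equations of
degree at most $r+1$, and B\'ezout's theorem applies.
\end{proof}

For determinantal polynomials and rank one, a much smaller bound holds for the
number of vertices. The elliptope attains it up to a logarithmic factor in the
exponent.

\begin{proposition}
\label{prop:det}
Let $V$ be a space of real symmetric matrices of any size, of dimension
$n\ge2$, and let $e\in V$ be positive definite. Then $\Lambda_+'(\det|_V)$ has
at most $(n+1)^{\sqrt{2n}}$ vertices of rank one.
\end{proposition}

\begin{proof}
Let $vv^T$ be a vertex, and suppose that $B=vw^T+wv^T\in V$. If
$Ce\succeq ww^T$, then $vv^T+\varepsilon B+\varepsilon^2Ce\succeq0$ for all
real $\varepsilon$. So every supporting form at $vv^T$ vanishes on $B$, which
forces $w\in\RR v$.

Take finitely many vertices $vv^T$. The vectors $v$ span a space $U$ of
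dimension $k\le n$ and define a finite set $S\subset\mathbb{P}(U)$, whose
Hilbert function satisfies $H(2)\le n$. The quadrics through $S$ form the
annihilator of the span of the matrices $vv^T$. By the first paragraph, the
common kernel of their differentials at any $v\in S$ is $\RR v$.

In an affine chart containing $S$, choose $k-1$ of these quadrics with
independent differentials at $v$, and write them as
$\sum_jg_{ij}(x)(x_j-v_j)$ with $\deg g_{ij}\le1$. Then $\det(g_{ij})$ has
degree at most $k-1$, is nonzero at $v$, and vanishes on the rest of $S$.
Therefore $|S|=H(n)$.

By Macaulay's theorem \cite[Thm.~4.2.10]{BH}, $H(j)\le\binom{b+j-1}{j}$ implies
$H(j+1)\le\binom{b+j}{j+1}$. Starting from $j=2$ and
$b=\lceil\sqrt{2n}\rceil$, we obtain
$|S|\le\binom{b+n-1}{n}\le(n+1)^{b-1}$.
\end{proof}

\section{Points of maximal multiplicity}
\label{sec:many}

From now on the variables are $(t,y)$ and $e=(1,0)$, so the standard section
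is given by $t=1$. We call a hyperbolic form $g$ \emph{admissible} if
$\Lambda_+(g)\cap\{t=0\}=\{0\}$ and $\mu(g)\le2$. We write $\Sigma(g)$ for the
set of points of multiplicity two in $\Lambda_+'(g)$. The hyperbolicity
criterion in the next lemma is known; see \cite[Sec.~5]{Sau}.

\begin{lemma}
\label{lem:cubic}
Let $|\cdot|$ be a Euclidean norm and $c$ a cubic form with $c(y)\le|y|^3$ for
all $y$. Then $g=t^3-3t|y|^2+2c(y)$ is admissible, and
\[
\Sigma(g)=\{(1,y)\,:\,|y|=c(y)=1\}.
\]
If $(1,y^*)\in\Sigma(g)$ and $y^*$ is a nondegenerate maximum of $c$ on the
unit sphere, then $(1,y^*)$ is a vertex.
\end{lemma}

\begin{proof}
Since $c$ is odd, we can write $c(y)=|y|^3\cos\theta$ with
$0\le\theta\le\pi$. The eigenvalues of $(t,y)$ are
\[
t+2|y|\cos\frac{\theta+2\pi j}{3},\qquad j=0,1,2.
\]
For $y\ne0$ they are not all equal, and their sum is $3t$. Two of them coincide
only if $\theta=0$ or $\theta=\pi$, and the double eigenvalue is then $t-|y|$
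or $t+|y|$, respectively. This proves the first two claims.

The condition $(1,y)\in\Lambda_+$ reads
$|y|\bigl(\cos\frac\theta3+\sqrt3\sin\frac\theta3\bigr)\le1$. For such $y$
near $y^*$, it gives $\theta=O(1-|y|)$. Nondegeneracy gives
$\bigl|y/|y|-y^*\bigr|=O(\theta)$. Hence, for some constant $C$,
\[
|y-y^*|\le C(1-|y|)\le C\langle y^*,y^*-y\rangle.
\]
So every linear form close to $\langle y^*,\cdot\rangle$ has a local, hence
global, maximum on $\Lambda_+'$ at $y^*$.
\end{proof}

Cubics with exponentially many real nodes are classical. The Segre cubic
$\sum x_i=\sum x_i^3=0$ in $2k$ variables is an example, but it is not
hyperbolic for $k\ge3$. We use instead a real analogue of Klein's cubic
$\sum x_j^2x_{j+1}$, which is known for its large cyclic group of automorphisms
\cite{GL}.

\begin{theorem}
\label{thm:cubic}
For every $k\ge2$ there is an admissible cubic $g$ in $2k+1$ variables, with
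rational coefficients, such that $\Sigma(g)$ consists of exactly $2^k+1$
points. These points are vertices, and they are conjugate over $\QQ$.
\end{theorem}

\begin{proof}
For $\varepsilon\in\RR^k$ consider the function
\[
P_\varepsilon(\rho)=\sum_{j=0}^{k-1}\varepsilon_j\rho_j^2\rho_{j+1}
\]
on the unit sphere $S^{k-1}$, with indices modulo $k$. For
$\varepsilon=(1,0,\dots,0)$ its maximizers are
$(\pm\sqrt{2/3},\sqrt{1/3},0,\dots,0)$, and both are nondegenerate. Let
$U\subset\RR^k_{>0}$ be a nonempty open set sufficiently close to
$(1,0,\dots,0)$. For $\varepsilon\in U$ there is exactly one critical point
near each of these two points, and no maximizer elsewhere. Taking absolute
values of the coordinates does not decrease $P_\varepsilon$. So there is
exactly one maximizer $\rho$ with nonnegative coordinates. It is nondegenerate,
depends continuously on $\varepsilon$, and has $\rho_0>0$.

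We first arrange that $\varepsilon$, $\rho$ and the maximum $M>0$ are all
rational. The Lagrange equations are
\[
2\varepsilon_j\rho_j\rho_{j+1}+\varepsilon_{j-1}\rho_{j-1}^2=3M\rho_j.
\]
They show inductively that all $\rho_j$ are positive. With
$\pi_j=\varepsilon_j\rho_j^2\rho_{j+1}$, they become
$2\pi_j+\pi_{j-1}=3M\rho_j^2$. This linear system in $\pi$ is strictly
diagonally dominant, so $\varepsilon$ is a rational function over $\QQ$ of
$(M,\rho)$. In particular, the continuous map $U\to\RR\times S^{k-1}$,
$\varepsilon\mapsto(M,\rho)$, is injective. By invariance of domain its image
is open, and so contains a rational point. The corresponding $\varepsilon$ is
rational. After dividing it by $M$, we may assume that $M=1$.

On $\CC^k=\RR^{2k}$ define the rational cubic form
\[
c(z)=\sum_{j=0}^{k-1}\varepsilon_j\re\bigl(z_j^2\,\overline{z_{j+1}}\bigr),
\qquad\text{where }z_k=\omega\overline{z_0}.
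\]
On the unit sphere, $c(z)\le P_\varepsilon(|z_0|,\dots,|z_{k-1}|)\le1$.
Equality holds if and only if $|z_j|=\rho_j$ and
$z_j^2\,\overline{z_{j+1}}>0$ for all $j$, that is,
\[
z_j=\rho_j\zeta^{2^j}\quad(0\le j<k),\qquad\zeta^{2^k+1}=\omega.
\]
These are $2^k+1$ points. Their real coordinates are rational functions of
$\zeta$ over $\QQ(i)$, so they are conjugate by Lemma~\ref{lem:irr}.

Near each of them, the moduli $|z_j|$ and the angles
$\psi_j=2\arg z_j-\arg z_{j+1}$ form a coordinate system, in which
$c=\sum_j\varepsilon_j|z_j|^2|z_{j+1}|\cos\psi_j$. The Hessian on the sphere
splits into a block for the moduli and a block for the angles, and both are
negative definite. Now apply Lemma~\ref{lem:cubic}.
\end{proof}

\begin{example}
For $k=2$ one can take equal weights. With the norm
$|z|^2=(|z_0|^2+|z_1|^2)/2$, Lemma~\ref{lem:cubic} applies to
\[
g=t^3-\tfrac32t\bigl(|z_0|^2+|z_1|^2\bigr)
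+\re\bigl(z_0^2\overline{z_1}+\overline\omega z_0z_1^2\bigr).
\]
Problem~\eqref{eq:problem} has the five solutions $(1,\zeta,\zeta^2)$ with
$\zeta^5=\omega$. The coordinate $\re\zeta$ is a root of the irreducible
polynomial $80x^5-100x^3+25x-3$.\hfill$\blacksquare$
\end{example}

To reach all pairs $(d,m)$ we need two more constructions. The first is a
variant of \cite[Prop.~3.2]{CW}, and the second uses Nuij's operator
\cite{Nui}.

\begin{lemma}
\label{lem:even}
Fix $D\ge2$. From forms $q_1,\dots,q_K\in\QQ[y]_D$ one can compute in
polynomial time an admissible $g\in\QQ[t,y]_{2D}$ with
\[
\Sigma(g)=\bigl\{(1,y)\,:\,q_1(y)=\dots=q_K(y)=0,\
|y|\cos\tfrac{\pi}{2D}=1\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\|q_j\|_1$ be the sum of the absolute values of the coefficients of $q_j$,
and put $h=\sum_jq_j^2\big/\bigl(1+\sum_j\|q_j\|_1^2\bigr)$. Then
$0\le h(y)<|y|^{2D}$ for $y\ne0$. By the parity of $T_D$,
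\[
g=\bigl(|y|^DT_D(t/|y|)\bigr)^2-h(y)
\]
is a polynomial. For $y\ne0$, its roots $\tau$ in the variable $t$ are the
solutions of $T_D(\tau/|y|)=\pm\sqrt{h(y)}/|y|^D$. They are real. They are all
simple if $h(y)>0$ and all double if $h(y)=0$. The largest is at least
$|y|\cos\frac{\pi}{2D}>0$, with equality if $h(y)=0$. The claims follow, since
the eigenvalues of $(t,y)$ are the numbers $t-\tau$.
\end{proof}

\begin{lemma}
\label{lem:pad}
Let $g(t,y)$ be admissible of degree $d_0\ge2$. Let $w$ be a new variable and
$\ell=t-w$. Then $\tilde g=g-d_0^{-2}\ell^2\partial_t^2g$ is admissible, with
$\Sigma(\tilde g)=\Sigma(g)\times\{1\}$. For $m\ge2$ and $d-m\ge d_0-2$, the
form
\[
f=\tilde g\;\ell^{\,m-2}\,t^{\,d-m-d_0+2}
\]
is hyperbolic of degree $d$, its standard section is compact, and
$\mu(f)\le m$. The set of points of multiplicity $m$ in $\Lambda_+'(f)$ is
$\Sigma(g)\times\{1\}$.
\end{lemma}

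\begin{proof}
On a line with direction $e'=(1,0,1)$, the number $\beta=\ell/d_0$ is constant
and $\tilde g=(1-\beta\partial_t)(1+\beta\partial_t)g$. By
Lemma~\ref{lem:roots}, $\tilde g$ is hyperbolic with respect to $e'$. Moreover,
\begin{equation}
\label{eq:axis}
\tilde g(t,0,w)=g(1,0)\,t^{d_0-2}\bigl(t^2-(1-1/d_0)\ell^2\bigr).
\end{equation}
This does not vanish on the segment from $e'$ to $e=(1,0,0)$. So $e$ and $e'$
define the same cone and the same multiplicities.

The reflection that fixes $(t,y)$ and changes the sign of $\ell$ preserves
$\tilde g$ and $e'$, hence the convex cone $\Lambda_+(\tilde g)$. The section
of this cone by $\ell=0$ is $\Lambda_+(g)$. Therefore
$(t,y,w)\in\Lambda_+(\tilde g)$ implies $(t,y)\in\Lambda_+(g)$. If $t=0$, then
$y=0$. By \eqref{eq:axis}, the point $(0,0,w)$ has eigenvalues of both signs
unless $w=0$.

If $t=1$, then $(1,y)$ has multiplicity at most two for $g$. For $w=1$, the
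point $(1,y,w)$ has the same multiplicity for $\tilde g$. For $w\ne1$, it has
multiplicity at most one by Lemma~\ref{lem:roots}(2). This proves the claims on
$\tilde g$. Those on $f$ follow because multiplicities add and $\ell$ vanishes
on $\Sigma(\tilde g)$.
\end{proof}

\begin{theorem}
\label{thm:count}
Let $2\le m<d$, $r=d-m$ and $n\ge6$, and put
\[
N=\begin{cases}
2^{\lfloor n/2\rfloor-1}+1&\text{if }r=1,\\
(\lfloor r/2\rfloor+1)^{n-3}&\text{if }r\ge2,
\end{cases}
\]
so that $N\ge(r+1)^{(n-3)/2}$. There is a rational hyperbolic form $f$ of
degree $d$ in $n$ variables, with compact standard section and $\mu(f)=m$, such
that $\MM(f)$ is a finite set of at least $N$ points, each of degree at least
$N$.
\end{theorem}

\begin{proof}
For $r=1$, take the cubic $g$ of Theorem~\ref{thm:cubic} with
$k=\lfloor n/2\rfloor-1$. If $n$ is odd, replace it by $\tilde g$. Then apply
Lemma~\ref{lem:pad}.

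For $r\ge2$, let $D=\lfloor r/2\rfloor+1$ and $k=n-3$. In the variables
$y_0,\dots,y_k$ consider the forms
\[
y_0^DT_D(y_j/y_0)-y_0^{D-1}y_{j+1}\quad(1\le j\le k),
\qquad\text{where }y_{k+1}=\tfrac35y_0.
\]
A nontrivial common zero has $y_0\ne0$. It is determined up to scaling by
$y_1/y_0$, which can be any root of $T_{D^k}-3/5$. By Lemma~\ref{lem:irr},
these $D^k$ roots are real and have degree $D^k$. Since $2D-2\le r$, we can
apply Lemma~\ref{lem:even} and then Lemma~\ref{lem:pad}.
\end{proof}

The forms obtained for $m>2$ are reducible. As $n$ and $r$ both tend to
infinity, $N=(r+1)^{(1-o(1))n}$, so the exponent in
Proposition~\ref{prop:upper}(2) is asymptotically sharp. For $r=1$, the
exponential growth rate in $n$ lies between $\sqrt2$ and $2$. We do not know
its value.

\section{Complexity}
\label{sec:complexity}

Theorem~\ref{thm:cubic} gives no control on the coefficients. Also, a large
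output does not exclude a fast algorithm for the integer $\mu(f)$. We settle
both points by building computations into hyperbolic cubics.

Let $\KK$ be $\CC$ or the quaternions $\HH$, and let $b=\dim_\RR\KK$. A
\emph{circuit} of length $s\ge1$ is a list of instructions
\[
z_j=\beta_j(z_{j'},z_{j''}),\qquad0\le j',j''<j,\qquad j=1,\dots,s,
\]
where each $\beta_j\colon\KK\times\KK\to\KK$ is an $\RR$-bilinear map with
rational coefficients such that $|\beta_j(v,w)|=|v||w|$. An input $z_0=u$ with
$|u|=1$ determines elements $z_j(u)$ of norm one. We say that $u$ is
\emph{accepted} if $\re z_s(u)=3/5$.

\begin{proposition}
\label{prop:circuit}
From a circuit of length $s$ one can compute in polynomial time a rational
admissible cubic $g$ in $4bs+2b+2$ variables such that $\Sigma(g)$ maps
two-to-one onto the set of accepted inputs. The components of this map are
quotients of coordinates. If the $\beta_j$ belong to a fixed finite set, the
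coefficients of $g$ have $O(s\log(s+1))$ bits.
\end{proposition}

As in \cite{Nes}, we pass from a quartic to a cubic by spending one variable
for each square in a sum of squares, and we start from the Motzkin--Straus
inequality \cite{MS}, here for a triangle. The difficulty is to use only $O(s)$
squares. To achieve this we allow terms of either sign in the quartic, and show
that they are absorbed by the terms of earlier instructions.

\begin{proof}
Let $x=(h,z_0,\dots,z_s)\in\RR\times\KK^{s+1}$. Write
\[
\nu_j=|z_j|^2,\qquad\delta_j=\nu_j-h^2,\qquad
p_j=\beta_j(z_{j'},z_{j''}),\qquad E_j=|hz_j-p_j|.
\]
Put $A=h^2$, $B=\nu_0$, $C=\frac1s\sum_{j=1}^s\nu_j$ and $q=A+B+C$, and let
\[
P=q^2-3(AB+AC+BC)=\tfrac12\bigl((A-B)^2+(A-C)^2+(B-C)^2\bigr).
\]
With $\kappa=(40s)^{-2}$, define the quartic form
\[
G=P+\sum_{j=1}^s\kappa^j\bigl(E_j^2-2\delta_{j'}\delta_{j''}\bigr).
\]

\emph{Step 1: the zeros of $G$.} We claim that
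\begin{equation}
\label{eq:pos}
G\ge\frac12\Bigl(P+\sum_{j=1}^s\kappa^jE_j^2\Bigr).
\end{equation}
By homogeneity we may assume that $q=3$. Then $h^2\le3$, $\nu_j\le3s$,
$|\delta_j|\le3s$ and $P\ge\frac32(A-1)^2$. If $h^2\le1/2$, then $P\ge3/8$,
whereas $2\sum_j\kappa^j|\delta_{j'}\delta_{j''}|\le36s^2\kappa<3/16$. This
proves \eqref{eq:pos} in that case.

Now let $h^2\ge1/2$, and put $\Delta_j=\max_{0\le i\le j}|\delta_i|$. Since
$|p_j|^2=\nu_{j'}\nu_{j''}$, we have
\[
h^2\delta_j=\bigl(|hz_j|^2-|p_j|^2\bigr)+\nu_{j'}\delta_{j''}+h^2\delta_{j'}.
\]
The bracket has absolute value at most $E_j(|hz_j|+|p_j|)\le6sE_j$. Hence
$\Delta_j\le12s(E_j+\Delta_{j-1})$, and so
$\Delta_j^2\le288s^2(E_j^2+\Delta_{j-1}^2)$. It follows that
\[
\tfrac12E_j^2-2\delta_{j'}\delta_{j''}
\ge\frac{\Delta_j^2}{576s^2}-\tfrac52\Delta_{j-1}^2
\ge\tfrac52\bigl(\kappa\Delta_j^2-\Delta_{j-1}^2\bigr).
\]
Multiply by $\kappa^j$ and sum over $j$. The right-hand side telescopes to at
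least $-\frac52\kappa\delta_0^2$, and this is at least $-P/2$ because
$\delta_0^2\le2P$. This proves \eqref{eq:pos}.

If $G(x)=0$ and $x\ne0$, then $P=0$ and all $E_j=0$. Thus $|z_0|=|h|\ne0$ and
\begin{equation}
\label{eq:zeros}
x=h\cdot\bigl(1,u,z_1(u),\dots,z_s(u)\bigr),\qquad u=z_0/h,\qquad|u|=1.
\end{equation}
Conversely, $P$, the $E_j$ and the $\delta_j$ all vanish at such a point, and
so does $G$.

\emph{Step 2: a short sum of squares.} The parallelogram law gives
\[
E_j^2-2\delta_{j'}\delta_{j''}
=-|hz_j+p_j|^2+2h^2(\nu_j+\nu_{j'}+\nu_{j''}-h^2).
\]
Therefore
\[
q^2-G=h^2R+\frac3s\sum_{j=1}^s|z_0z_j|^2+\sum_{j=1}^s\kappa^j|hz_j+p_j|^2,
\]
where $R=3B+3C-2\sum_j\kappa^j(\nu_j+\nu_{j'}+\nu_{j''}-h^2)$. The form $R$ is
diagonal. Its coefficient of $h^2$ is positive, and its coefficient of each
$\nu_i$ is at least $3/s-12\kappa>0$. So $q^2-G=\|Q(x)\|^2$ for the quadratic
map
\[
Q(x)=\bigl(hx,\ (z_0z_j)_{j=1}^s,\ (hz_j+p_j)_{j=1}^s\bigr)\in\RR^{3bs+b+1}
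\]
and a rational diagonal inner product on the target.

\emph{Step 3: the cubic.} Restrict $x$ to the hyperplane
$\re z_s=\frac35h$, which has dimension $b(s+1)$, by eliminating $\re z_s$.
For $y\in\RR^{3bs+b+1}$ put
\[
g=t^3-t\bigl(2q(x)+\|y\|^2\bigr)+2\langle y,Q(x)\rangle.
\]
Since $G\ge0$, the inequality of arithmetic and geometric means gives
\[
\langle y,Q(x)\rangle\le\|y\|\,q(x)
\le\Bigl(\frac{2q(x)+\|y\|^2}{3}\Bigr)^{3/2}.
\]
By Lemma~\ref{lem:cubic}, $g$ is admissible. The equality cases show that
$\Sigma(g)$ consists of the points $(1,x,Q(x))$ with $q(x)=1$ and $G(x)=0$.
These $x$ are the points \eqref{eq:zeros} with $u$ accepted and
$h=\pm1/\sqrt3$. The bound on the coefficients is clear from the formulas.
\end{proof}

For fixed $d$ and $r\ge2$, the forms of Theorem~\ref{thm:count} already have
coefficients of $O(\log n)$ bits. We can now treat $r=1$.

\begin{corollary}
\label{cor:bits}
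Fix $d\ge3$. For $n\ge15$ there is a rational hyperbolic form $f$ of degree $d$
in $n$ variables, with coefficients of $O(n\log n)$ bits and $\mu(f)=d-1$, such
that $\MM(f)$ is a finite set of at least $2^{n/8-2}$ points, each of degree at
least $2^{n/8-2}$.
\end{corollary}

\begin{proof}
Take $\KK=\CC$, $s=\lfloor(n-7)/8\rfloor\ge n/8-2$ and the instructions
$z_j=z_{j-1}^2$. There are $2^{s+1}$ accepted inputs $u$. For each of them,
$\re u$ is a root of $T_{2^s}-3/5$ and so has degree $2^s$.
Proposition~\ref{prop:circuit} gives a cubic $g$ in $8s+6$ variables. Replace
$g$ by $\tilde g$, at most seven times, until there are $n-1$ variables. Then
apply Lemma~\ref{lem:pad} with $m=d-1$.
\end{proof}

\subsection{Running time}

Over $\HH$, circuits can carry out logical operations. The following lemma is a
continuous analogue of the functional completeness of finite nonabelian simple
groups \cite{MR}. As in Barrington's theorem \cite{Bar}, commutators provide
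the multiplication. Let $S^3$ be the group of unit quaternions. A \emph{word}
is a product of variables, their inverses, and constants in $S^3$ with rational
coordinates.

\begin{lemma}
\label{lem:word}
For every continuous function $\gamma\colon[0,1]^l\to[0,1]$ there is a word $W$
such that, for all $u_1,\dots,u_l\in S^3$,
\[
\bigl|\re W(u_1,\dots,u_l)-\gamma(|\re u_1|,\dots,|\re u_l|)\bigr|<\tfrac14.
\]
\end{lemma}

\begin{proof}
Let $\mathcal W$ be the uniform closure of the set of maps $(S^3)^l\to S^3$
given by words. It is a group under pointwise multiplication. It contains all
constants, because rational points are dense in $S^3$. Let $\mathcal L$ be the
set of continuous maps $F$ from $(S^3)^l$ to the imaginary quaternions such
that $\exp(\tau F)\in\mathcal W$ for all $\tau\in\RR$. The limits
\begin{align*}
\exp(F+F')&=\lim_{N\to\infty}\bigl(\exp\tfrac FN\exp\tfrac{F'}N\bigr)^N,\\
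\exp[F,F']&=\lim_{N\to\infty}
\bigl(\exp\tfrac FN\exp\tfrac{F'}N\exp\tfrac{-F}N\exp\tfrac{-F'}N\bigr)^{N^2}
\end{align*}
are uniform. So $\mathcal L$ is a uniformly closed real Lie algebra. It
contains the constants and is stable under conjugation by $\mathcal W$.

Let $\mathcal A$ be the space of real functions $\varphi$ with
$\varphi\,\mathbf i\in\mathcal L$. By conjugation, $\mathbf i$ can be replaced
here by any imaginary unit $v$. Since
$[\varphi\,\mathbf j,\psi\,\mathbf k]=2\varphi\psi\,\mathbf i$, the space
$\mathcal A$ is a closed algebra containing $1$. For $F\in\mathcal L$ we have
$F+vFv^{-1}=2\langle F,v\rangle v$, so $\langle F,v\rangle\in\mathcal A$. In
particular, $\mathcal A$ contains
\[
\sum_{v\in\{\mathbf i,\mathbf j,\mathbf k\}}\langle u_jvu_j^{-1},v\rangle
=4(\re u_j)^2-1.
\]
By the Weierstrass theorem, it contains every continuous function of
$|\re u_1|,\dots,|\re u_l|$, including $\varphi=\arccos\gamma$. Take for $W$ a
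word that is uniformly close to $\exp(\varphi\,\mathbf i)$.
\end{proof}

Next we store a whole truth assignment in one point of the unit circle. Such
encodings go back to Plaisted \cite{Pla}, who used roots of unity. We use the
digits of the angle, which keeps the length of the circuit linear.

\begin{lemma}
\label{lem:sat}
From a 3-CNF formula with $k$ variables and $K$ clauses that is not a
tautology, one can compute in polynomial time a circuit over $\HH$ of length
$O(k+K)$ that accepts some input if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
From the input $u$, compute $w_0=u\overline u=1$ and, by repeated squaring,
$v_i=u^{8^{i-1}}$ for $1\le i\le k$. Give the $i$-th Boolean variable the
\emph{value} $\xi_i=|\re v_i|$, and its negation the value $1-\xi_i$. Let
$\alpha(u)$ be the assignment in which the $i$-th variable is true if and only
if $\xi_i>1/2$.

Fix a continuous function $\chi\colon[0,1]\to[0,1]$ that is $0$ on $[0,1/2]$
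and $1$ on $[3/4,1]$. Let $\eta_j$ be the largest value of a literal in the
$j$-th clause. Apply Lemma~\ref{lem:word} with $l=4$, once for each of the
eight sign patterns of a clause. The resulting words do not depend on the
formula. With them we compute $w_j$ from $w_{j-1}$ and three of the $v_i$, in
such a way that
\begin{equation}
\label{eq:gate}
\bigl|\re w_j-\chi\bigl(\min(|\re w_{j-1}|,\eta_j)\bigr)\bigr|<\tfrac14
\qquad(1\le j\le K).
\end{equation}
Each word takes a bounded number of instructions of the form
$(v,w)\mapsto vaw$ or $(v,w)\mapsto va\overline w$, with $a$ a constant. The
last element of the circuit is $w_K$.

Suppose that $\re w_j\ge1/4$. By \eqref{eq:gate}, $\eta_j>1/2$ and
$|\re w_{j-1}|>1/2$. As $\re w_{j-1}>-1/4$ always holds, we get
$\re w_{j-1}>1/2$. By descending induction, $\re w_K\ge1/4$ implies that
$\alpha(u)$ satisfies every clause. In particular, the formula is satisfiable
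if some input is accepted.

Conversely, given an assignment, let $b_i=0$ if the $i$-th variable is true and
$b_i=1$ otherwise. Put $u=\exp(\theta\,\mathbf i)$ with
$\theta=\frac\pi2\sum_ib_i8^{1-i}$. Modulo $\pi$, the angle $8^{i-1}\theta$
differs from $\frac\pi2b_i$ by at most $\pi/14<1/4$. So true literals have
value greater than $3/4$, and $\alpha(u)$ is the given assignment.

If this assignment satisfies the formula, \eqref{eq:gate} gives $\re w_j>3/4$
for all $j$ by induction. If it does not, then $\re w_K<1/4$ by what we showed
above. A satisfiable formula that is not a tautology has assignments of both
kinds. Since $S^3$ is connected, some input then has $\re w_K=3/5$.
\end{proof}

The \emph{exponential time hypothesis} states that, for some $\varepsilon>0$,
satisfiability of 3-CNF formulas with $k$ variables cannot be decided in time
$O(2^{\varepsilon k})$. By the sparsification lemma \cite{IPZ}, it implies
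that there is $\varepsilon_0>0$ for which this cannot be done in time
$O(2^{\varepsilon_0(k+K)})$, where $K$ is the number of clauses.

\begin{theorem}
\label{thm:eth}
Assume the exponential time hypothesis. There is an absolute constant $c>0$
such that, for all fixed $2\le m<d$, no algorithm decides in time
$(d-m+1)^{cn}L^{O(1)}$ whether $\mu(f)\ge m$. Here $f$ is a rational form of
degree $d$ in $n$ variables and of bit size $L$, promised to be hyperbolic with
respect to $(1,0,\dots,0)$ and to have a compact standard section.
\end{theorem}

\begin{proof}
Let $r=d-m$, and consider a 3-CNF formula with $k$ variables and $K$ clauses.
Tautologies are recognized clause by clause, so we may exclude them.
Lemma~\ref{lem:sat}, Proposition~\ref{prop:circuit} and Lemma~\ref{lem:pad}
produce in polynomial time an instance $f$ such that $\mu(f)\ge m$ if and only
if the formula is satisfiable. It has $n\le C_0(k+K)$ variables, for an
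absolute constant $C_0\ge1$. Put $c=\varepsilon_0/(16C_0)$. If $r+1\le256$,
then $(r+1)^{cn}\le2^{\varepsilon_0(k+K)/2}$, so an algorithm as in the
statement would contradict the hypothesis.

Now let $r+1>256$. Let $l$ be the largest integer with $6\cdot2^l\le r+2$, so
that $2^l>(r+1)/12>\sqrt{r+1}$, and put $D=3\cdot2^l$. Divide the Boolean
variables into $\lceil k/l\rceil$ groups of size at most $l$. Represent the
$i$-th group by the binary digits of $y_i/y_0$, subject to the equation
\[
\prod_{a=0}^{2^l-1}(y_i-ay_0)^3=0
\]
of degree $D$. These equations have no nontrivial solution with $y_0=0$. By
interpolation, each digit is a rational polynomial of degree less than $2^l$ in
$y_i/y_0$. So each clause is expressed by an equation of degree less than $D$,
which we homogenize to degree $D$.

Since $2D-2\le r$, Lemmas~\ref{lem:even} and~\ref{lem:pad} give an instance $f$
in $n=\lceil k/l\rceil+3$ variables such that $\mu(f)\ge m$ if and only if the
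formula is satisfiable. As $r$ is fixed,
$(r+1)^{cn}\le2^{2lcn}=O(2^{2ck})$, and we reach the same contradiction.
\end{proof}

\end{document}
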